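# Fixed-horizon Active Hypothesis Testing with Noisy Evidence: The Exact Exponent Trade-off Below a Critical Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent performs $N$ adaptively chosen experiments and then names a hypothesis or declares its experiments inconclusive. The optimal misclassification exponent is known when the probability of failing to name the true hypothesis decays subexponentially. Here that probability is required to be at most $e^{-Nr}$. The models considered are finite, have common supports, and have noisy evidence. The last condition can fail only if a least favorable average of log-likelihood ratios is deterministic under some experiment. Every such model is shown to have a positive critical rate below which the optimal exponent is given by a single-letter formula, in both the asymmetric and the symmetric formulation. The converse uses a change of measure that is selected at each time by a mountain-pass argument. In the asymmetric formulation a deterministic adaptive strategy attains the exponent, and under two further conditions no open-loop strategy does so for small $r>0$. Examples show that the formula can fail at larger rates, and at all small rates if the evidence is not noisy.

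## I. Introduction

A test that may abstain is useful only if it rarely does so. Kartik, Nayyar and Mitra [1] studied an agent that performs $N$ experiments of its choice and then either names a hypothesis or calls the data inconclusive. They required the true hypothesis to be named with probability at least $1-\epsilon_N$, where $\epsilon_N\to0$ subexponentially. The smallest probability of wrongly naming hypothesis $i$ then decays at Chernoff's max-min rate $D^*(i)$ [2], and an open-loop strategy attains this rate.

In this paper, we ask what it costs to take $\epsilon_N=e^{-Nr}$. Both kinds of failure are now large deviations. The agent can see a deviation while it develops and can respond by changing its experiments. A change of measure fixed in advance therefore has a cost that the agent can manipulate. This is the main obstacle to a tight converse when there are more than two hypotheses.

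Our contributions, all for finite models with common supports, are the following.

1. For models with noisy evidence (Definition 2), we find the exact misclassification exponent for every $r$ up to a positive, model-dependent critical rate. We do so for both formulations in [1]. Chernoff's game need not have a unique solution, and an experiment need not separate every pair of hypotheses.
2. We prove a converse for adaptive strategies from a *curved* path of tilted distributions. It applies whenever a certain function has no pits (Definition 3). We show that pits never occur near the origin.
3. We give a deterministic strategy that attains the asymmetric exponent, and conditions under which every open-loop strategy falls short of it for all small $r>0$.

We do not determine the exponent above the critical rate.

Section II contains the model and the main results. Sections III and IV analyze the two formulations. Section V treats anomaly detection and shows that our restrictions cannot be removed. Section VI concludes the paper.

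### A. Related Work

*1) Passive testing:* For two hypotheses and one experiment, the exponent trade-off is due to Hoeffding [3] and Blahut [4]. Several hypotheses are treated in [5] and composite hypotheses in [6], among many other works. Inconclusive decisions appear in Forney's erasure decoding [7] and, more recently, in quantum testing [8]. None of these works involves a choice of experiments in the sense studied here.

*2) Fixed-horizon active testing:* The closest results are [1], which covers any number of hypotheses at rate $r=0$, and Hayashi's theorem [9], which covers two hypotheses at every rate. Adaptivity does not improve the asymmetric exponent in either case. Homogeneous anomaly models are analyzed more finely in [10], and composite Stein exponents are studied in [11]. For more than two hypotheses with all errors exponentially small and no inconclusive option, Nitinawarat, Atia and Veeravalli [12] give upper and lower bounds and show that adaptivity helps. For fixed-budget best-arm identification, [13] expresses the minimax exponent as a limit over the number of batches. We know of no earlier exact single-letter trade-off at positive rates for general active models with more than two hypotheses.

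*3) Sequential active testing:* When only the expected sample size is constrained, the exponent region is described by Kullback–Leibler divergences [2], [14].

*4) Techniques:* Our formula is built from the Hellinger transform [15]. Our strategy modifies the tempered-posterior rule of [1], and its analysis is the exponential-weights form of Blackwell approachability [16], [17]. Changes of measure that adapt to the past are used in sphere-packing bounds with feedback [18]. The use of a mountain-pass level as a value function is suggested by minimax solutions of Hamilton–Jacobi equations [19]. The argument near the origin follows Milnor's use of curve selection [20].

### B. Notation

The distributions on a finite set $\mathcal U$ form the simplex $\Delta\mathcal U$. Probability and expectation under hypothesis $i$ are $\mathbb P_i$ and $\mathbb E_i$. For a nonnegative vector $\omega$, $|\omega|$ is the sum of its entries. The Euclidean norm is $\|\cdot\|$, the unit vectors are $e_j$, and vector inequalities are entrywise. Logarithms are natural. Constants in $O(\cdot)$ may depend on the model, the prior and $r$.

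## II. Minimum Misclassification Error Problems with Exponential Constraints

### A. System Model

The hypothesis $X$ lies in $\mathcal X=\{0,\dots,M-1\}$, $M\ge2$, and has a prior $\rho_1$ with full support. The sets $\mathcal U$ of experiments and $\mathcal Y$ of observations are finite. At time $n=1,\dots,N$, an *experiment selection strategy* chooses $U_n$, possibly at random, from the information $I_n=(U_{1:n-1},Y_{1:n-1})$. Given the past, $X=i$ and $U_n=u$, the observation $Y_n$ has law $p_i^u$. An *inference strategy* then chooses $\hat X_N\in\mathcal X\cup\{\aleph\}$, possibly at random, from $I_{N+1}$. The symbol $\aleph$ is the inconclusive declaration.

The following assumption is in force throughout.

**Assumption 1 (Common support).** For each $u$, the laws $p_i^u$, $i\in\mathcal X$, have the same support.

On this support, let $\lambda_j^i(u,y)=\log\big(p_i^u(y)/p_j^u(y)\big)$, and let $B>0$ bound all $|\lambda_j^i(u,y)|$. Put

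$$Z_n^i(j)=\sum_{k=1}^n\lambda_j^i(U_k,Y_k),\qquad \underline Z_n^i=\min_{j\ne i}Z_n^i(j).$$

### B. Problem Formulation and Preliminaries

As in [1], let

$$\psi_N(i)=\mathbb P[\hat X_N=i\mid X=i],\qquad \phi_N(i)=\mathbb P[\hat X_N=i\mid X\ne i],$$

and let $\gamma_N=\sum_i(1-\rho_1(i))\phi_N(i)$ be the probability of naming a wrong hypothesis. For $r>0$, the asymmetric and symmetric problems are

$$\phi_N^*(i)=\inf\{\phi_N(i):\ \psi_N(i)\ge1-e^{-Nr}\},\tag{P1}$$

$$\gamma_N^*=\inf\{\gamma_N:\ \psi_N(i)\ge1-e^{-Nr}\text{ for all }i\}.\tag{P2}$$

Both infima are over pairs of experiment selection and inference strategies.

When $i$ is fixed we drop it from superscripts. Vectors are then indexed by $j\ne i$, and $\beta$ ranges over distributions on these indices. We write $\lambda(u,y)=(\lambda^i_j(u,y))_{j\ne i}$ and $D_u=(D(p_i^u\|p_j^u))_{j\ne i}$. Chernoff's rate is

$$D^*(i)=\max_{\alpha\in\Delta\mathcal U}\min_{j\ne i}\sum_u\alpha(u)D_u(j)=\min_\beta\max_u\beta\cdot D_u.\tag{1}$$

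**Definition 1.** On $\Omega=\{\omega\ge0:|\omega|\le1\}$, let

$$\Lambda_u(\omega)=-\log\sum_y p_i^u(y)^{1-|\omega|}\prod_{j\ne i}p_j^u(y)^{\omega_j}=-\log\mathbb E_i\,e^{-\omega\cdot\lambda(u,Y)},\tag{2}$$

and let $\Lambda=\max_u\Lambda_u$. For $0\le s\le1$ and $r>0$, define

$$\Gamma_i(s)=\min_\beta\max_u\Lambda_u(s\beta),\tag{3}$$

$$R_i(r)=\max_{0<s\le1}\frac{\Gamma_i(s)-(1-s)r}{s}.\tag{4}$$

The maximum in (4) exists because $\Gamma_i$ is continuous and the ratio tends to $-\infty$ as $s\to0$. Each $\Lambda_u$ is concave, nonnegative by Hölder's inequality, and zero at the origin. Hence $\Gamma_i(s)/s$ is nonnegative and nonincreasing. Jensen's inequality and Hoeffding's lemma give

$$D^*(i)-sB^2/2\le\Gamma_i(s)/s\le D^*(i).\tag{5}$$

**Definition 2 (Noisy evidence).** Hypothesis $i$ has *noisy evidence* if $\Gamma_i(s)<sD^*(i)$ for every $s\in(0,1]$.

**Remark 1.** Let $\beta^*$ be any minimizer in (1). By strict Jensen, the evidence is noisy unless some experiment $u$ has $\beta^*\cdot\lambda(u,y)=D^*(i)$ for every possible outcome $y$. In the notation of [1], such an experiment would make the increment of $\bar Z_n$ deterministic.

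**Lemma 1.** We have $R_i(r)\le D^*(i)$. As $r\to0$, both $R_i(r)$ and the ratio in (4) at $s=\sqrt r$ tend to $D^*(i)$. If $i$ has noisy evidence, then $D^*(i)>0$ and the maximizers in (4) tend to $0$ as $r\to0$.

*Proof:* The first two statements follow from (5). With noisy evidence, $sD^*(i)>\Gamma_i(s)\ge0$. A maximizer $s$ satisfies $\Gamma_i(s)/s\ge R_i(r)$, and the right side tends to $D^*(i)$. Since $\Gamma_i(s)/s$ is nonincreasing and less than $D^*(i)$, this forces $s\to0$. ∎

### C. Main Results

#### 1) The optimal exponent in Problem (P1)

**Theorem 1.** Suppose that hypothesis $i$ has noisy evidence. There is $r_c>0$ such that, for every $0<r\le r_c$,

$$-\log\phi_N^*(i)=NR_i(r)+O(\sqrt N).\tag{6}$$

*Proof sketch:* For small $s$, the minimizers in (3) trace a path in $\Omega$, which we call the valley. We extend it to the face $|\omega|=1$. Along this path, $\Lambda$ lies below an affine function determined by $r$ and $R_i(r)$. At each time we choose a tilted observation law so that a path with the corresponding property survives, whichever experiment the agent selects. At time $N$, the two ends of the surviving path bound the two error probabilities. The proof is in Section III, where (14) gives a valid value of $r_c$. ∎

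#### 2) An optimal experiment selection strategy for Problem (P1)

Fix $s\in(0,1]$ and let $\eta=N^{-1/2}$. The *rule of order $s$ for hypothesis $i$* is

$$\beta_n(j)=\frac{e^{-\eta Z_{n-1}(j)}}{\sum_{k\ne i}e^{-\eta Z_{n-1}(k)}},\qquad U_n\in\operatorname*{arg\,max}_u\Lambda_u(s\beta_n),\tag{7}$$

with ties broken in a fixed order. It differs from the strategy DAS of [1] in two ways. The average over alternatives is taken inside the exponential, and the temperature $\eta$ is not tied to the order $s$.

**Theorem 2.** Let $r>0$ and let $s$ be a maximizer in (4). The rule (7), together with a threshold test on $\underline Z_N$, is feasible in (P1) for every $N$ and satisfies

$$-\log\phi_N(i)\ge NR_i(r)-O(\sqrt N).$$

In particular, it attains the optimal exponent under the conditions of Theorem 1.

*Proof:* See Section III-D. ∎

A strategy is *open-loop* if $U_{1:N}$ is drawn before any observation is made.

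**Corollary 1.** Suppose that $i$ has noisy evidence and that

- (a) $D^*(i)<\min_{j\ne i}\max_uD(p_i^u\|p_j^u)$;
- (b) $\sum_u\alpha(u)\operatorname{Cov}_i(\lambda(u,Y))$ is nonsingular for every maximizer $\alpha$ in (1).

Then, for all sufficiently small $r>0$, every sequence of feasible strategy pairs in (P1) with open-loop experiment selection has $\limsup_N-\frac1N\log\phi_N(i)<R_i(r)$.

*Proof:* See Appendix D. ∎

#### 3) The optimal exponent in Problem (P2)

**Theorem 3.** Suppose that every hypothesis minimizing $D^*(i)$ has noisy evidence. There is $r_c'>0$ such that, for every $0<r\le r_c'$, Problem (P2) is feasible for all large $N$ and

$$-\log\gamma_N^*=N\min_{i\in\mathcal X}R_i(r)+O(\sqrt N).$$

*Proof sketch:* The converse follows from Theorem 1. For achievability, the agent explores until one hypothesis leads and then uses (7) for that hypothesis. When $r$ is small, a long exploration is too improbable to affect the exponent. The proof is in Section IV. ∎

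## III. Analysis of Problem (P1)

Hypothesis $i$ is fixed throughout this section.

### A. Lower Bound for a Fixed Experiment Selection Strategy

For $v\in\Omega$, define the tilted law

$$q_v^u(y)=p_i^u(y)\exp\big(\Lambda_u(v)-v\cdot\lambda(u,y)\big).$$

Under $q_v^u$, the vector $\lambda(u,Y)$ has mean $\nabla\Lambda_u(v)$ and covariance $-\nabla^2\Lambda_u(v)$. Let

$$T_u(v;\omega)=\Lambda_u(v)+(\omega-v)\cdot\nabla\Lambda_u(v)$$

be the tangent plane of $\Lambda_u$ at $v$. Direct substitution gives

$$T_u(v;0)=D(q_v^u\|p_i^u),\qquad T_u(v;e_j)=D(q_v^u\|p_j^u).\tag{8}$$

With $L=MB^2/2$, Taylor's theorem gives

$$T_u(v;\omega)\le\Lambda_u(\omega)+L\|\omega-v\|^2.\tag{9}$$

**Lemma 2 (Change of measure).** Fix an experiment selection strategy and real numbers $r,E,c$. Suppose there are tilts $v_n\in\Omega$, each a function of $U_{1:n-1}$, such that every experiment sequence of positive probability satisfies

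$$\sum_{n=1}^NT_{U_n}(v_n;0)\le Nr+c,\qquad \min_{j\ne i}\sum_{n=1}^NT_{U_n}(v_n;e_j)\le NE+c.\tag{10}$$

Then every inference strategy satisfies

$$e^{Nr}(1-\psi_N(i))+e^{NE}\sum_{j\ne i}\mathbb P_j[\hat X_N=i]\ge\tfrac12e^{-c-B\sqrt{2MN}}.\tag{11}$$

*Proof:* See Appendix A. ∎

### B. Strategy-Independent Lower Bound

We now construct tilts that satisfy (10) for all experiment sequences at once.

**Definition 3.** A *crossing* is a continuous path in $\Omega$ from $0$ to the face $|\omega|=1$. A continuous function $K:\Omega\to\mathbb R$ is *pit-free* if, for each $\omega$ with $0<|\omega|<1$, there are a vector $\tau\ne0$ and a number $\vartheta$ such that

$$\omega+t\tau\in\Omega\quad\text{and}\quad K(\omega+t\tau)\le K(\omega)+t\vartheta\qquad\text{for all small }|t|.\tag{12}$$

**Lemma 3 (Mountain pass).** Let $F=aK+A-2L\|\cdot\|^2$, where $K$ is pit-free, $a\ge0$ and $A$ is affine. Suppose that $F<1$ on some crossing. Then there are $v\in\Omega$ and a crossing on which $F(\omega)+L\|\omega-v\|^2<1$.

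*Proof:* Write $F_v=F+L\|\cdot-v\|^2$. This function is the sum of $aK$, an affine function and $-L\|\cdot\|^2$. If $0<|\omega|<1$, then (12) gives, for small $t\ne0$,

$$\tfrac12\big[F_v(\omega+t\tau)+F_v(\omega-t\tau)\big]\le F_v(\omega)-Lt^2\|\tau\|^2<F_v(\omega).$$

Thus every local minimum of $F_v$ on $\Omega$ is at the origin or on the face $|\omega|=1$.

Let $\mathcal O_0$ be the set of $v\in\Omega$ that can be joined to the origin by a path in $\{F_v<1\}$. Let $\mathcal O_1$ be the set of $v$ that can be joined to the face by such a path. Both sets are relatively open. Indeed, a path that works for $v$ also works for every nearby $v'$ once the segment from $v'$ to $v$ is added.

Suppose that $F(v)<1$. The component of $\{F_v<1\}$ containing $v$ is relatively open and path-connected. The minimum of $F_v$ over its closure is less than $1$. It is therefore attained inside the component, at a local minimum of $F_v$ on $\Omega$. Hence $v\in\mathcal O_0\cup\mathcal O_1$.

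The given crossing is thus covered by two open sets. It starts in $\mathcal O_0$ and ends in $\mathcal O_1$. By connectedness, it contains a point $v$ of both. Joining the two paths from $v$ gives the required crossing. ∎

**Lemma 4 (Converse along a crossing).** Let $K\ge\Lambda$ be pit-free, and suppose that on some crossing

$$K(\omega)\le(1-|\omega|)r+|\omega|E.\tag{13}$$

Then (11) holds with $c=1+2L$ for every $N$ and every pair of strategies.

*Proof:* We choose the tilts recursively so that, for each $n$, the function

$$F_n(\omega)=\sum_{k=1}^nT_{U_k}(v_k;\omega)+(N-n)K(\omega)-N\big[(1-|\omega|)r+|\omega|E\big]-2L\|\omega\|^2$$

is less than $1$ on some crossing. For $n=0$, this follows from (13).

Given $F_{n-1}$, which depends only on $U_{1:n-1}$, let $v_n$ be the point supplied by Lemma 3. For every value of $U_n$, inequality (9) and $K\ge\Lambda$ give

$$F_n(\omega)-F_{n-1}(\omega)=T_{U_n}(v_n;\omega)-K(\omega)\le L\|\omega-v_n\|^2.$$

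So $F_n<1$ on the crossing supplied by Lemma 3.

At time $N$, we have $F_N(0)<1$ and $F_N(\beta)<1$ for some distribution $\beta$. The first inequality gives the first half of (10). The second gives the other half, because $T_u(v;\beta)=\sum_j\beta(j)T_u(v;e_j)$ and $\|\beta\|\le1$. Lemma 2 completes the proof. ∎

### C. The Valley and the Critical Rate

The function $\Lambda$ need not be pit-free. We construct a pit-free majorant that agrees with it near the origin. Call $u$ *active* at $\omega$ if $\Lambda_u(\omega)=\Lambda(\omega)$.

**Definition 4.** A point $\omega\ne0$ is *regular* if there is a distribution $\tau$, supported within the support of $\omega$, such that every active experiment maximizes $\tau\cdot\nabla\Lambda_u(\omega)$ over $u\in\mathcal U$. An order $\bar s\in(0,1)$ is *admissible* if

1. every $\omega$ with $0<|\omega|\le\bar s$ is regular;
2. there is a continuous path $\omega(s)$, $0\le s\le\bar s$, with $|\omega(s)|=s$ and $\Lambda(\omega(s))=\Gamma_i(s)$.

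We call such a path a *valley*. For an admissible order and its valley, let

$$\bar\theta=\min_\beta\max_u\beta\cdot\nabla\Lambda_u(\omega(\bar s)),\qquad \bar r=\Gamma_i(\bar s)-\bar s\,\bar\theta.\tag{14}$$

Thus $\bar\theta$ is the value of Chernoff's game (1) with the divergences replaced by tilted means.

**Lemma 5 (Extension).** Let $\bar s$ be admissible. Set $K=\Lambda$ on $|\omega|\le\bar s$ and, on $|\omega|\ge\bar s$, set

$$K(\omega)=\min_{0\le v\le\omega,\ |v|=\bar s}\Big[\Lambda(v)+\max_u(\omega-v)\cdot\nabla\Lambda_u(v)\Big].\tag{15}$$

Then $K$ is pit-free and $K\ge\Lambda$.

*Proof:* See Appendix B. ∎

**Lemma 6 (Small orders).** Every sufficiently small $\bar s>0$ is admissible. If $i$ has noisy evidence, there are arbitrarily small admissible orders with $\bar r>0$.

*Proof:* See Appendix C. ∎

For an admissible order, let $\bar R(r)$ be the maximum in (4) restricted to $0<s\le\bar s$.

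**Proposition 1.** If $\bar s$ is admissible and $0<r\le\bar r$, then $-\log\phi_N^*(i)\le N\bar R(r)+O(\sqrt N)$.

*Proof:* Let $\bar\beta$ attain the minimum in (14). Continue the valley to a crossing by setting $\omega(s)=\omega(\bar s)+(s-\bar s)\bar\beta$ for $\bar s\le s\le1$. We check (13) on this crossing, with $K$ from Lemma 5 and $E=\bar R(r)$.

For $s\le\bar s$, the definition of $\bar R$ gives

$$K(\omega(s))=\Gamma_i(s)\le r+s(E-r).$$

Taking $s=\bar s$ and using $r\le\bar r$, we obtain $E-r\ge\bar\theta$. For $s\ge\bar s$, choosing $v=\omega(\bar s)$ in (15) then gives

$$K(\omega(s))\le\Gamma_i(\bar s)+(s-\bar s)\bar\theta\le r+s(E-r).$$

Hence (11) holds for the pair $(r,\bar R(r))$ whenever $0<r\le\bar r$.

Put $c_N=1+2L+B\sqrt{2MN}$, and apply this conclusion at $r_N=r-(c_N+\log4)/N$, which is positive for large $N$. For strategies feasible in (P1) at rate $r$, the first term in (11) is at most $\frac14e^{-c_N}$. Therefore

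$$\phi_N(i)\ge\Big(\min_j\rho_1(j)\Big)\sum_{j\ne i}\mathbb P_j[\hat X_N=i]\ge\tfrac14\Big(\min_j\rho_1(j)\Big)e^{-c_N-N\bar R(r_N)}.$$

The function $\bar R$ is finite and convex on $(0,\infty)$, so it is locally Lipschitz. Thus $N\bar R(r_N)=N\bar R(r)+O(\sqrt N)$. ∎

### D. Achievability of the Exponent $R_i(r)$

We begin with the inference strategy.

**Lemma 7.** Let $0<s\le1$. Suppose that an experiment selection strategy satisfies

$$\mathbb E_i\,e^{-s\underline Z_N}\le e^{-N\Gamma_i(s)+\kappa_N}.\tag{16}$$

Declare $i$ exactly when $\underline Z_N\ge\Theta$, where $\Theta=(N\Gamma_i(s)-Nr-\kappa_N)/s$. Then $\psi_N(i)\ge1-e^{-Nr}$ and

$$-\log\phi_N(i)\ge N\,\frac{\Gamma_i(s)-(1-s)r}{s}-\frac{\kappa_N}s.$$

*Proof:* Markov's inequality gives $\mathbb P_i[\underline Z_N<\Theta]\le e^{s\Theta}\mathbb E_ie^{-s\underline Z_N}\le e^{-Nr}$. For $j\ne i$,

$$\mathbb P_j[\underline Z_N\ge\Theta]=\mathbb E_i\big[e^{-Z_N(j)};\,\underline Z_N\ge\Theta\big]\le e^{-(1-s)\Theta}\,\mathbb E_ie^{-s\underline Z_N}\le e^{-\Theta-Nr}.$$

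Averaging over $j$ gives the bound on $\phi_N(i)$. ∎

To establish (16), consider the soft minimum

$$S_n=-\frac1\eta\log\Big(\frac1{M-1}\sum_{j\ne i}e^{-\eta Z_n(j)}\Big).$$

It satisfies $S_0=0$ and $S_n\le\underline Z_n+\sqrt N\log M$. Under any strategy,

$$S_n-S_{n-1}=-\frac1\eta\log\sum_{j\ne i}\beta_n(j)e^{-\eta\lambda_j(U_n,Y_n)}\ge\beta_n\cdot\lambda(U_n,Y_n)-\frac{\eta B^2}2,\tag{17}$$

by Hoeffding's lemma. The equality also shows that $|S_n-S_{n-1}|\le B$. If $U_n$ is chosen by (7), then $\Lambda_{U_n}(s\beta_n)\ge\Gamma_i(s)$, and so

$$\mathbb E_i\big[e^{-s(S_n-S_{n-1})}\mid I_n\big]\le e^{-\Gamma_i(s)+\eta B^2/2}.\tag{18}$$

Iterating (18) gives (16) with $\kappa_N=(B^2/2+\log M)\sqrt N$. Together with Lemma 7, this proves Theorem 2.

Now let $\bar s$ be admissible and $0<r\le\bar r$. Since $\bar R\le R_i$, Theorem 2 and Proposition 1 imply that $\bar R(r)=R_i(r)$ and that (6) holds. With noisy evidence, Lemma 6 provides an admissible order with $\bar r>0$. This proves Theorem 1 with $r_c=\bar r$.

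## IV. Analysis of Problem (P2)

Let $\mathcal X^*$ be the set of hypotheses minimizing $D^*(i)$. By Lemma 1, every $D^*(i)$ is positive, and for small $r$ the minimum of $R_i(r)$ is attained in $\mathcal X^*$. Strategies feasible in (P2) are feasible in (P1) for each $i$, and $\gamma_N\ge(1-\rho_1(i))\phi_N(i)$. Theorem 1 therefore gives the converse half of Theorem 3.

For achievability, put

$$d=\frac{\min_iD^*(i)}{4|\mathcal U|},\qquad b=\min\Big\{\frac{d^2}{32B},\frac{d^2}{128B^2}\Big\}.$$

For $i\in\mathcal X^*$, let $s_i$ be a maximizer in (4). For the other hypotheses, let $s_i=\sqrt r$. By Lemma 1, when $r$ is small enough, every $i$ satisfies

$$s_i\le\min\Big\{1,\frac{D^*(i)}{B^2},\frac b{2B}\Big\},\qquad \frac{\Gamma_i(s_i)-(1-s_i)r}{s_i}\ge\min_kR_k(r)>r.\tag{19}$$

#### 1) Experiment selection strategy

Say that $k$ *leads* after $n$ observations if $\underline Z_n^k>dn/4$. At most one hypothesis can lead, since $Z_n^k(j)=-Z_n^j(k)$. If $k$ leads, the next experiment is chosen by the rule of order $s_k$ for hypothesis $k$, computed from all past observations. If no hypothesis leads, it is drawn uniformly from $\mathcal U$.

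**Lemma 8.** Under this strategy and (19), for every $i$,

$$\mathbb E_i\exp(-s_i\underline Z_N^i)\le\exp\big(-N\Gamma_i(s_i)+O(\sqrt N)\big).$$

*Proof:* See Appendix E. ∎

#### 2) Inference strategy

For each $i$, let $\Theta_i$ be the threshold that Lemma 7 associates with the bound in Lemma 8. By (19), all the $\Theta_i$ are positive for large $N$, so at most one $i$ satisfies $\underline Z_N^i\ge\Theta_i$. Declare that hypothesis if it exists, and declare $\aleph$ otherwise.

Lemma 7 shows that all the constraints of (P2) hold. Together with (19), it gives

$$-\log\gamma_N\ge N\min_iR_i(r)-O(\sqrt N).$$

This proves Theorem 3.

## V. Examples: Anomaly Detection and the Limits of the Formula

### A. Anomaly Detection

Consider $m\ge2$ sensors, not necessarily identical. Hypothesis $0$ means that the system is safe. Hypothesis $u$ changes the output law of sensor $u$ and of no other sensor. For $i=0$,

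$$\Lambda_u(\omega)=c_u(\omega_u),\qquad c_u(x)=-\log\sum_yp_0^u(y)^{1-x}p_u^u(y)^x.$$

Each $c_u$ is strictly concave and vanishes at $0$ and $1$. Let $\bar s$ be the smallest of the points at which these functions peak. We check that $\bar s$ is admissible.

Let $0<|\omega|\le\bar s$. Every active sensor lies in the support of $\omega$. If all active sensors have $c_u'(\omega_u)>0$, take $\tau(u)$ proportional to $1/c_u'(\omega_u)$ on them and zero elsewhere. Otherwise $\omega=\bar se_u$ for some $u$, and $\tau=e_u$ works. So $\omega$ is regular.

Since each $c_u$ increases on $[0,\bar s]$, the minimizer in (3) equalizes the values $c_u(\omega_u)$. The valley is therefore $\omega_u=c_u^{-1}(h)$, parametrized by the common value $h$. It is curved unless the functions $c_u^{-1}$ are proportional.

On $[0,\bar s]$, the function $\Gamma_0$ is the inverse of the convex function $\sum_uc_u^{-1}$, so it is concave. For every $h>0$ with $\sum_u\omega_u\le\bar s$, Section III thus gives the exact trade-off point

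$$\theta=\Big(\sum_u\frac1{c_u'(\omega_u)}\Big)^{-1},\qquad r=h-\theta\sum_u\omega_u,\qquad R_0(r)=r+\theta.$$

As $h\to0$, this tends to the rate $D^*(0)=\big(\sum_u1/D(p_0^u\|p_u^u)\big)^{-1}$ found in [10].

For the two-sensor example of [1] with $\nu=0.6$, we have $D^*(0)\approx0.0405$, $\bar s=1/2$ and $\bar r\approx0.0050$. At $r=\bar r$, the optimal exponent is about $0.0255$. Under an open-loop strategy, some sensor is probed at most $N/2$ times with probability at least $1/2$. Hoeffding's bound then limits the exponent to $\max_s[c_1(s)/2-(1-s)r]/s\approx0.0172$.

### B. Neither Restriction in Theorem 1 Can Be Removed

Let $P=(0.5,0.5)$, $Q=(0.9,0.1)$ and $c(s)=-\log\sum_yP(y)^{1-s}Q(y)^s$. Then $c'(1/2)=\frac14\log\frac{625}{729}\ne0$, so $c^*=\max_sc(s)$ exceeds $c(1/2)$.

#### 1) Larger rates

Take one experiment, with $p_0=P\otimes Q$, $p_1=Q\otimes Q$ and $p_2=P\otimes P$. Hypothesis $0$ has noisy evidence by Remark 1. Since

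$$\Gamma_0(s)\le\min\{c(s),c(1-s)\}\le c(1/2),$$

we have $R_0(c^*)<c^*$.

On the other hand, each alternative has Chernoff information $c^*$ against hypothesis $0$. Declare $0$ when $\underline Z_N\ge-\kappa$, for a large constant $\kappa$. Chernoff's bound, applied to each alternative separately, gives $\psi_N(0)\ge1-e^{-Nc^*}$ and $\phi_N(0)=O(e^{-Nc^*})$. So (6) fails at $r=c^*$.

#### 2) Evidence that is not noisy

Take two experiments, with $(p_1,p_2)=(P,Q)$ in the first and $(p_1,p_2)=(Q,P)$ in the second. In both, let $p_0=e^{\delta}\sqrt{PQ}$, where $\delta=c(1/2)$. The two functions in (2) are

$$\delta|\omega|+g\big(\pm(\omega_1-\omega_2)\big),\qquad g(x)=c\big(\tfrac{1-x}2\big)-c\big(\tfrac12\big).$$

Since $g(0)=0$ and $g'(0)\ne0$, there is $s_0\in(0,1)$ with $\Gamma_0(s)=s\delta$ on $[0,s_0]$. By Theorem 2, the exponent $\delta-(1/s_0-1)r$ is achievable.

Now append an independent bit to each observation. Its law is $P'$ under hypotheses $0,1,2$. It is $Q'$ under a new hypothesis $3$, which otherwise agrees with hypothesis $0$. Take $P'(1)=\varepsilon$ and $Q'(1)=e^{-1/\varepsilon^2}$, and let $\tilde c$ be the analogue of $c$ for this pair. For small $\varepsilon$,

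$$D(P'\|Q')>\delta\quad\text{and}\quad\delta':=\frac{\tilde c(s_0/2)}{s_0/2}<\delta.$$

Run the previous test, and test hypothesis $0$ against hypothesis $3$ separately on the extra bits. Allow each test to reject hypothesis $0$ wrongly with probability $\frac12e^{-Nr}$, and declare $0$ only if both accept. For small $r$, this still achieves the exponent $\delta-(1/s_0-1)r$.

In the enlarged model, however, $\Gamma_0(s)\le\min\{s\delta,\tilde c(s)\}$. Splitting the maximum in (4) at $s=s_0/2$ gives

$$R_0(r)\le\max\{\delta-(2/s_0-1)r,\ \delta'\}.$$

Thus (6) fails for every sufficiently small $r>0$.

## VI. Conclusion

For finite models with common supports and noisy evidence, we determined the exact cost of making the failure to name the true hypothesis exponentially rare, up to a positive critical rate. The answer replaces the divergences in Chernoff's game by logarithms of Hellinger transforms. The converse rests on a path of tilted laws that no choice of experiments can destroy. Lemma 4 holds at every rate, but we have shown it to be tight only below the critical rate. Our general proof that this rate is positive is qualitative, although (14) gives an explicit range for (P1) whenever an admissible order can be exhibited.

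## Appendix A: Proof of Lemma 2

Let $\mathbb Q$ be the law obtained when the agent uses its given strategies and $Y_n$ is drawn from $q_n=q_{v_n}^{U_n}$. The selection probabilities cancel in likelihood ratios. Hence, for every $k\in\mathcal X$,

$$\log\frac{\mathbb Q(I_{N+1})}{\mathbb P_k(I_{N+1})}=\sum_{n=1}^ND(q_n\|p_k^{U_n})+W_k,$$

where $W_k$ is a sum of $N$ martingale differences under $\mathbb Q$.

Apart from the constant $\Lambda_u(v)$, the function $\log(q_v^u/p_k^u)$ is a convex combination of log-likelihood ratios. Its variance is therefore at most $B^2$. By Chebyshev's inequality and a union bound, the event $\mathcal E=\{\max_kW_k\le B\sqrt{2MN}\}$ has $\mathbb Q$-probability at least $1/2$.

Put $c_N=c+B\sqrt{2MN}$. By (8) and (10), every history in $\mathcal E$ satisfies

$$\mathbb Q\le e^{Nr+c_N}\,\mathbb P_i\qquad\text{and}\qquad\mathbb Q\le e^{NE+c_N}\sum_{j\ne i}\mathbb P_j.$$

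Apply the first bound on $\mathcal E\cap\{\hat X_N\ne i\}$ and the second on $\mathcal E\cap\{\hat X_N=i\}$. Adding them gives (11). ∎

## Appendix B: Proof of Lemma 5

The two definitions agree on $|\omega|=\bar s$, where the only feasible $v$ is $\omega$. Concavity of each $\Lambda_u$ gives $K\ge\Lambda$.

For continuity, let $v$ be feasible for $\omega$ and let $|\omega'|\ge\bar s$. Replacing $v$ by $\min(v,\omega')$ removes mass at most $\|\omega-\omega'\|_1$, and this mass can be restored without exceeding $\omega'$. The feasible set therefore varies continuously in Hausdorff distance, and $K$ is continuous.

It remains to verify (12).

*Case $0<|\omega|\le\bar s$.* Take $\tau$ from Definition 4 and let $\vartheta=\max_u\tau\cdot\nabla\Lambda_u(\omega)$. For small $|t|$, the point $\omega+t\tau$ lies in $\Omega$, and every experiment active there is active at $\omega$. Each such experiment has slope $\vartheta$ at $\omega$ in direction $\tau$. By concavity,

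$$\Lambda(\omega+t\tau)\le\Lambda(\omega)+t\vartheta.$$

This is (12), except when $|\omega|=\bar s$ and $t>0$. In that case, take $v=\omega$ in (15).

*Case $\bar s<|\omega|<1$.* Let $v$ attain the minimum in (15), and put $\tau=\omega-v$. For small $|t|$, the same $v$ is feasible for $\omega+t\tau=v+(1+t)\tau$. This gives (12) with $\vartheta=\max_u\tau\cdot\nabla\Lambda_u(v)$. ∎

## Appendix C: Proof of Lemma 6

Call a set or function *definable* if it is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. This structure is o-minimal by Wilkie's theorem [21]. We use three standard consequences [22, Sec. 4].

- **(F1)** A definable subset of $\mathbb R$ is a finite union of points and intervals.
- **(F2)** A definable subset of $\mathbb R\times\mathbb R^k$ contains the graph of a definable function on its projection to $\mathbb R$.
- **(F3)** A definable real function on $(0,a)$ is continuously differentiable and monotone, possibly constant, on some interval $(0,a')$.

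The functions $\Lambda_u$, $\nabla\Lambda_u$ and $\Gamma_i$ are definable, and so is the set of regular points.

*Definable curves.* Let $\omega(s)$, $0<s<a$, be any definable curve in $\Omega$ with $|\omega(s)|=s$. The functions

$$\omega_j(s)\qquad\text{and}\qquad g_u(s)=\Lambda(\omega(s))-\Lambda_u(\omega(s))$$

are definable, nonnegative, and tend to $0$ as $s\to0$. By (F3), they are all continuously differentiable and nondecreasing on some $(0,a')$. Each has zero derivative wherever it vanishes.

It follows that, for $s\in(0,a')$, the vector $\tau=\omega'(s)$ is a distribution supported within the support of $\omega(s)$. It also follows that

$$\tau\cdot\nabla\Lambda_u(\omega(s))\le\frac{d}{ds}\Lambda(\omega(s)),\quad\text{with equality for active }u.\tag{20}$$

In particular, $\omega(s)$ is regular for all small $s$.

*Admissibility.* Suppose that irregular points accumulate at the origin. By (F1), the set of their values $|\omega|$ contains an interval $(0,a)$. By (F2), there is a definable curve of irregular points with $|\omega(s)|=s$. This contradicts the preceding paragraph.

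Next, (F2) gives a definable curve $\omega(s)$ with $|\omega(s)|=s$ and $\Lambda(\omega(s))=\Gamma_i(s)$. It is continuously differentiable for small $s>0$ and extends continuously by $\omega(0)=0$. Hence all small orders are admissible.

*Positivity of $\bar r$.* Along this valley, $\Gamma_i$ is continuously differentiable for small $s>0$, and (20) gives $\bar\theta\le\Gamma_i'(\bar s)$. Therefore

$$\bar r\ge\Gamma_i(\bar s)-\bar s\,\Gamma_i'(\bar s)=-\bar s^2\,\frac d{ds}\frac{\Gamma_i(s)}s\Big|_{s=\bar s}.$$

With noisy evidence, $\Gamma_i(s)/s$ is less than $D^*(i)$, and by (5) it tends to $D^*(i)$ as $s\to0$. Its derivative is thus negative at points arbitrarily close to $0$. ∎

## Appendix D: Proof of Corollary 1

As $s\to0$, we have $\Lambda(se_j)/s\to\max_uD_u(j)>D^*(i)$ by (a). So for small $s>0$, no minimizer in (3) lies on a coordinate axis. By Lemma 6, we can fix an admissible order with $\bar r>0$ whose valley meets the axes only at the origin. The crossing in Proposition 1 has the same property, because its final segment dominates $\omega(\bar s)$.

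Let $0<r\le\bar r$ and put $\ell(\omega)=(1-|\omega|)r+|\omega|R_i(r)$. By Sections III-C and III-D, $\Lambda\le\ell$ on this crossing.

Suppose that feasible open-loop strategies reach the exponent $R_i(r)$ along a subsequence. Some empirical distribution $\alpha_N$ of $U_{1:N}$ has probability at least $(N+1)^{-|\mathcal U|}$. Conditioning on it multiplies the error probabilities by at most a polynomial factor. Pass to a further subsequence with $\alpha_N\to\alpha$, and let $\Lambda_\alpha=\sum_u\alpha(u)\Lambda_u$.

We claim that for each $j$ there is $s_j\in(0,1]$ with $\Lambda_\alpha(s_je_j)\ge\ell(s_je_j)$. Otherwise, the concave function $s\mapsto(\Lambda_\alpha-\ell)(se_j)$ is negative on $[0,1]$. Its tangent line at a maximizer $s^*$ is then also negative on $[0,1]$. For large $N$, the constant tilt $v_n=s^*e_j$ thus satisfies (10) with $c=0$ and two rates strictly below $r$ and $R_i(r)$. The left side of (11) would decay exponentially, contradicting Lemma 2.

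By the claim and Jensen's inequality, $\sum_u\alpha(u)D_u(j)\ge R_i(r)$ for every $j$. For small $r$, Lemma 1 and compactness therefore place $\alpha$ close to a maximizer in (1). By (b), the matrix $\sum_u\alpha(u)\operatorname{Cov}_i(\lambda(u,Y))$ is then nonsingular. Tilting does not change the null space of a covariance matrix, so $\Lambda_\alpha$ is strictly concave.

Hence $\Lambda\ge\Lambda_\alpha>\ell$ on the simplex $\{\omega\ge0:\sum_j\omega_j/s_j=1\}$, except possibly at its vertices. The crossing meets this simplex, and it avoids the vertices because they lie on the axes. This contradicts $\Lambda\le\ell$ on the crossing. ∎

## Appendix E: Proof of Lemma 8

Fix $i$, write $s=s_i$, and let $S_n$ be the soft minimum for hypothesis $i$. Take $N$ large enough that $\eta B^2\le2d$. Let $\mathcal B_n$ be the event that $i$ does not lead after $n$ observations.

#### 1) The true hypothesis leads with high probability

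Let $\mu_l=\mathbb E_i[S_l-S_{l-1}\mid I_l]$, and consider step $l$.

- If no hypothesis leads, the mean of $\beta_l\cdot D_{U_l}$ is at least $D^*(i)/|\mathcal U|\ge2d$, by (1).
- If $i$ leads, then $\beta_l\cdot D_{U_l}\ge\Gamma_i(s)/s\ge D^*(i)/2\ge2d$, by Jensen's inequality, (5) and (19).

In both cases, (17) gives $\mu_l\ge d$. If a wrong hypothesis leads, we still have $\mu_l\ge-B\ge d-2B$.

Markov's inequality for the likelihood ratio shows that a given $k\ne i$ leads after $l$ observations with $\mathbb P_i$-probability at most $e^{-dl/4}$. So, outside an event of probability $O(e^{-d^2n/(32B)})$, no wrong hypothesis leads after any number $l\ge dn/(8B)$ of observations. In that case,

$$\sum_{l=1}^n\mu_l\ge dn-2B\Big(\frac{dn}{8B}+1\Big)=\frac{3dn}4-2B.$$

On $\mathcal B_n$, we have $S_n\le dn/4+\sqrt N\log M$. For $n\ge4(2B+\sqrt N\log M)/d$, these two bounds imply

$$S_n-\sum_{l=1}^n\mu_l\le-\frac{dn}4.$$

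The left side is a martingale with increments bounded by $2B$. By the Azuma–Hoeffding inequality, this event has probability at most $e^{-d^2n/(128B^2)}$. Using the trivial bound for smaller $n$, we obtain, uniformly in $0\le n\le N$,

$$\mathbb P_i[\mathcal B_n]\le e^{-bn+O(\sqrt N)}.\tag{21}$$

#### 2) The moment bound

The event $\mathcal B_0$ always occurs. We partition according to the last $n\le N-1$ at which $\mathcal B_n$ occurs. On that part, steps $n+2,\dots,N$ all use the rule for $i$.

For $l=N,N-1,\dots,n+2$ in turn, condition on $I_l$, apply (18) on the $I_l$-measurable event $\mathcal B_{l-1}^c$, and drop the indicator of that event. Since $|S_{n+1}|\le B(n+1)$ and $\Gamma_i(s)\le sB$, this gives

$$\mathbb E_i\big[e^{-sS_N};\,\mathcal B_n\cap\mathcal B_{n+1}^c\cap\dots\cap\mathcal B_{N-1}^c\big]\le e^{-N\Gamma_i(s)+2sB(n+1)+\sqrt NB^2/2}\,\mathbb P_i[\mathcal B_n].$$

By (19), $2sB\le b$. Summing over $n$ and using (21), we get $\mathbb E_ie^{-sS_N}\le e^{-N\Gamma_i(s)+O(\sqrt N)}$. The lemma follows from $\underline Z_N^i\ge S_N-\sqrt N\log M$. ∎
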